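\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\sP}{\mathscr P}
\newcommand{\diff}{\,\mathrm d}

\begin{document}

\title{Three Dimensions Are Necessary and Sufficient for Bridging\\ Metric Embedding and Quadratic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of a Wasserstein distance survives a Lipschitz map into Euclidean space. For any two distributions on any Polish metric space, some $1$-Lipschitz map into $\R^3$ preserves their $2$-Wasserstein distance up to a universal constant. On $n$-point spaces, Bourgain's theorem gives only a logarithmic factor in logarithmic dimension. Our result is sharp in the following senses: {\it (i)} for the $p$-Wasserstein distance, $1<p<\infty$, the target $\R^k$ gives a uniform constant if and only if $k>p$; {\it (ii)} for $p=2$, the worst loss on $n$ points has exact order $n^{1/4}$ on the line and $\log n$ in the plane; {\it (iii)} if one map must serve $m$ distributions, the worst loss has exact order $\sqrt m$. We deduce a Kantorovich--Rubinstein formula up to constants for every $p$, a multiplicative relation between an embedding robust cost and Sturm's Gromov--Wasserstein distance, and a reduction of Talagrand's inequality to three-dimensional images.
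\end{abstract}

\section{Introduction}

Distributions of graphs, texts or shapes are often compared in two steps. The data are mapped to a Euclidean space, and an optimal transport (OT) distance is computed between the images. A guarantee for this procedure has to say how much of the original transport cost can be kept, and in how many dimensions.

For the $1$-Wasserstein distance the answer is classical. By the Kantorovich--Rubinstein theorem, a single $1$-Lipschitz real function keeps the entire distance \citep{villani}. For the quadratic cost, most work concerns linear projections of Euclidean data, which lose a great deal. The subspace robust distance of \citet{paty}, based on $k$-dimensional projections of $\R^D$, can be smaller than the Wasserstein distance by a factor $\sqrt{D/k}$. Sliced and max-sliced distances control it only through H\"older inequalities that deteriorate with $D$ \citep{nws}. Nonlinear scalar maps are used in generalized slicing \citep{kolouri} and in the observable Wasserstein distance of \citet{observable}, which maximizes over all $1$-Lipschitz functions on a metric space.

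\citet{alaya} proposed to maximize the transport cost over nonlinear Euclidean embeddings of general metric spaces, with the aim of imitating the Gromov--Wasserstein (GW) distance. Their analysis rests on the theorem of \citet{bourgain}. Accordingly, their dimension and multiplicative constants grow polylogarithmically with the number $n$ of points, and their estimates also contain additive moment terms. An argument that preserves every pairwise distance cannot avoid a dependence on $n$. Some spaces need distortion of order $\log n$ in every dimension \citep{llr}, and in a fixed dimension the worst distortion is a power of $n$ \citep{matousek}. Embeddings of constant average distortion \citep{abn} do not settle the matter either, since the embedded cost must remain large under every coupling.

We show that a transport problem is much easier to embed than the space that carries it. To our knowledge, no comparison of this kind with a constant independent of the metric space was known for any $1<p<\infty$, even with unrestricted target dimension. The contributions are the following.
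\begin{itemize}
\item We prove that the $k$-dimensional embedding robust $p$-Wasserstein distance is equivalent to the $p$-Wasserstein distance, uniformly over all metric spaces, exactly when $k>p$.
\item For $p=2$ we find the order of the loss in every dimension, and the order of the loss when one embedding is shared by $m$ distributions. In dimension one, which is the case of the observable Wasserstein distance, we find it for every $p$.
\item We derive consequences for scalar test functions, for the GW distance of \citet{sturm}, and for transport-entropy inequalities.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and recalls the results we use. Section~\ref{sec:main} states the theorems and explains the construction. Section~\ref{sec:examples} describes the two extremal examples. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $1<p<\infty$, the space $(X,d_X)$ is complete and separable, and $\sP_p(X)$ is the set of Borel probability measures on $X$ with finite $p$-th moment. We write $\Pi(\mu,\nu)$ for the set of couplings and $\phi_\#\mu$ for a pushforward. The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. For $p=2$ they are absolute.

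\paragraph{Wasserstein distance.}
For $\mu,\nu\in\sP_p(X)$ let
\[
\W_p^p(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int d_X^p(x,y)\diff\pi(x,y).
\]
We use Kantorovich duality in the following form \citep[Theorem 5.10]{villani}. An optimal plan is concentrated on a set $\Gamma\subset X\times X$, with projections $A$ and $B$, for which there are functions $a:A\to\R$ and $b:B\to\R$ satisfying
\begin{equation}\label{eq:dual}
a(x)-b(y)\le d_X^p(x,y)\quad\text{on }A\times B,\qquad\text{with equality on }\Gamma.
\end{equation}

\paragraph{Gromov--Wasserstein distance.}
Let $(X,d_X,\mu)$ and $(Y,d_Y,\nu)$ be compact metric measure spaces. A \emph{gluing} is a pseudometric $\varrho$ on $X\sqcup Y$ that extends $d_X$ and $d_Y$. The GW distance of \citet{sturm} is
\[
\mathcal D_2(\mu,\nu)=\inf_{\varrho}\inf_{\pi\in\Pi(\mu,\nu)}\Big(\int\varrho^2(x,y)\diff\pi(x,y)\Big)^{1/2}.
\]
It dominates the distortion-based GW distance of \citet{memoli}, up to normalization, but the two are not equivalent.

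\paragraph{Metric embedding.}
Let $\cF_k(X)$ be the set of $1$-Lipschitz maps from $X$ to $\R^k$. By disintegration, each coupling of $\phi_\#\mu$ and $\phi_\#\nu$ is the image of a coupling of $\mu$ and $\nu$. Hence
\begin{equation}\label{eq:lift}
\W_p^p(\phi_\#\mu,\phi_\#\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\|\phi(x)-\phi(y)\|^p\diff\pi(x,y).
\end{equation}
Our main theorem uses one classical embedding result, on snowflake curves (\citealp[Proposition 4.12]{assouad}; see also \citealp{romney}). For $k=\lfloor p\rfloor+1$ there are $\kappa=\kappa(p)\in(0,1]$ and $\gamma:\R\to\R^k$ with
\begin{equation}\label{eq:assouad}
\kappa|t-t'|^{1/p}\le\|\gamma(t)-\gamma(t')\|\le|t-t'|^{1/p}\qquad(t,t'\in\R).
\end{equation}

\section{Embedding a transport problem}\label{sec:main}

We first treat two distributions on one space. We then turn to families of distributions and to distributions on different spaces.

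\subsection{Embedding robust distances and the critical dimension}

\begin{definition}
For $\mu,\nu\in\sP_p(X)$, the embedding robust and sub-embedding robust Wasserstein distances are
\begin{align*}
\cE_{p,k}(\mu,\nu)&=\sup_{\phi\in\cF_k(X)}\W_p(\phi_\#\mu,\phi_\#\nu),\\
\cS_{p,k}(\mu,\nu)&=\inf_{\pi\in\Pi(\mu,\nu)}\ \sup_{\phi\in\cF_k(X)}\Big(\int\|\phi(x)-\phi(y)\|^p\diff\pi(x,y)\Big)^{1/p}.
\end{align*}
For $n\ge2$, let $K_{p,k}(n)$ be the least $K$ such that $\W_p\le K\cE_{p,k}$ for all pairs of distributions on all metric spaces with at most $n$ points.
\end{definition}

By \eqref{eq:lift}, we always have $\cE_{p,k}\le\cS_{p,k}\le\W_p$.

\begin{remark}\label{rem:tied}
The names come from \citet{alaya}. Like \citet{paty}, however, we apply the same map to both measures. Some link between the two maps is needed. If noncontracting maps $\phi,\psi$ sending a base point to $0$ are chosen independently, then $-\psi$ is admissible together with $\psi$. By the parallelogram law, the supremum of $\int\|\phi(x)-\psi(y)\|^2\diff\pi$ is then at least the sum of the second moments, even for $\mu=\nu$. For that definition an additive term is unavoidable.
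\end{remark}

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and let $k\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $k>p$, there is $c_p>0$ such that for every $X$ and all $\mu,\nu\in\sP_p(X)$, some $\phi\in\cF_k(X)$ satisfies $\W_p(\phi_\#\mu,\phi_\#\nu)\ge c_p\W_p(\mu,\nu)$. In particular,
\[
c_p\,\W_p(\mu,\nu)\le\cE_{p,k}(\mu,\nu)\le\cS_{p,k}(\mu,\nu)\le\W_p(\mu,\nu).
\]
\item[(ii)] If $k\le p$, there is no such constant. More precisely, $K_{p,k}(n)\ge c\,n^{(p-k)/p^2}$ for $k<p$, and $K_{p,k}(n)\ge c\log n$ for $k=p$.
\end{enumerate}
\end{theorem}

The map in (i) need not be injective. On an $n$-point space it can be replaced by $(\phi,\phi_B)/\sqrt2$, where $\phi_B$ is a $1$-Lipschitz Bourgain embedding. A constant fraction of $\W_p$ is therefore also kept by an embedding of distortion $O(\log n)$ and dimension $O(\log^2n)$, the parameters used by \citet{alaya}.

The proof of (i) starts by summarizing the transport problem in two real functions, a potential $u$ and a local scale $\sigma$.

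\begin{proposition}\label{prop:potential}
Let $\mu,\nu\in\sP_p(X)$ and $W=\W_p(\mu,\nu)$. There are $u:X\to\R$ and a $1$-Lipschitz function $\sigma:X\to[0,\infty)$ such that, for all $z,z'\in X$ and $\delta=d_X(z,z')$,
\begin{equation}\label{eq:slope}
|u(z)-u(z')|\le p\,8^p\,\delta\,(\sigma(z)+\delta)^{p-1},
\end{equation}
and
\begin{equation}\label{eq:gain}
\int u\diff\mu-\int u\diff\nu\ge W^p,\qquad\int\sigma^p\diff\mu\le W^p,\qquad\int\sigma^p\diff\nu\le W^p.
\end{equation}
\end{proposition}

By \eqref{eq:assouad} and \eqref{eq:gain}, the map $\gamma\circ u$ makes every coupling expensive, but it is not Lipschitz. We repair it by averaging the curve at the local scale:
\begin{equation}\label{eq:phi}
\phi(z)=\int_0^1\gamma\big(u(z)+\theta\,\varepsilon\,\sigma(z)^p\big)\diff\theta,\qquad\varepsilon=(\kappa/4)^p.
\end{equation}
Inequality \eqref{eq:slope} makes this map Lipschitz, and \eqref{eq:gain} bounds the error caused by averaging. All length scales are handled by the same curve, so no factor counting the scales appears.

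\begin{remark}
The function $u$ is a Hopf--Lax transform of a Kantorovich potential at an intermediate time. The gain of regularity at intermediate times is familiar from Mather's shortening principle \citep[Chapter 8]{villani}. Geometrically, \eqref{eq:slope} says that $(\sigma,u)$ is a Lipschitz map into a Grushin plane. Bi-Lipschitz Euclidean embeddings of these planes are due to \citet{seo}, \citet{wu} and \citet{romney}, and could be used in place of the elementary formula \eqref{eq:phi}.
\end{remark}

\subsection{Sharp rates on the line and in the plane}

\begin{theorem}\label{thm:rates}
One has $K_{p,1}(n)\le Cn^{(p-1)/p^2}$ and $K_{2,2}(n)\le C\log n$. Together with Theorem~\ref{thm:main}, this gives $K_{p,1}(n)\asymp n^{(p-1)/p^2}$ for every $p$, and
\[
K_{2,k}(n)\asymp
\begin{cases}
n^{1/4},&k=1,\\
\log n,&k=2,\\
1,&k\ge3.
\end{cases}
\]
\end{theorem}

The lower bounds come from an estimate of Sard type. For an integer $l\ge0$, let $H_{p,k}(l)$ be the supremum of the Lebesgue measure of $h(A)+[0,1]$, over all finite sets $A\subset[0,2^l)^k$ and all $h:A\to\R$ with $|h(x)-h(y)|\le\|x-y\|^p$.

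\begin{proposition}\label{prop:sard}
For $k\le p$ one has $H_{p,k}(l)\le C\,2^{lk}$. If $p=k\ge2$, then $H_{k,k}(l)\le C\,2^{lk}(l+1)^{-k}$.
\end{proposition}

The first bound is a covering argument. The second is a quantitative discrete analogue of the borderline Morse--Sard theorem of \citet{bates}. Its proof shows that a large range of $h$ forces $A$ to have gaps at every scale.

\subsection{One embedding for many distributions}

Bourgain's theorem says that one map preserves the distances between $m$ Dirac masses up to a factor $O(\log m)$. For general distributions there is again a bound depending only on $m$, but its order is different.

\begin{theorem}\label{thm:many}
For any $X$ and any $\mu_1,\dots,\mu_m\in\sP_2(X)$, there is $\phi\in\cF_{12m}(X)$ such that
\[
\frac{c_2}{3\sqrt m}\,\W_2(\mu_i,\mu_j)\le\W_2(\phi_\#\mu_i,\phi_\#\mu_j)\le\W_2(\mu_i,\mu_j)\qquad\text{for all }i,j.
\]
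Conversely, for each $m\ge2$ there are $m$ distinct distributions on a metric space such that every $1$-Lipschitz map into any $\R^k$ shrinks one of their pairwise distances by a factor of at least $\sqrt{(m-1)/3}$.
\end{theorem}

\subsection{Duality, cost relation with GW, and transport inequalities}

In the min-max formulation, one dimension is enough for every $p$. The next formula extends the Kantorovich--Rubinstein theorem up to a constant.

\begin{corollary}\label{cor:KR}
For every $X$ and all $\mu,\nu\in\sP_p(X)$,
\[
\frac{c_p}{p+1}\,\W_p(\mu,\nu)\le\inf_{\pi\in\Pi(\mu,\nu)}\ \sup_{f\in\cF_1(X)}\Big(\int|f(x)-f(y)|^p\diff\pi(x,y)\Big)^{1/p}\le\W_p(\mu,\nu).
\]
\end{corollary}

For distributions on different spaces, \citet{alaya} minimize over rotations and maximize over pairs of embeddings. We replace the rotation by a gluing, which supplies the link required by Remark~\ref{rem:tied}. Let $\cF(\varrho)$ be the set of pairs $(\phi,\psi)\in\cF_3(X)\times\cF_3(Y)$ with $\|\phi(x)-\psi(y)\|\le\varrho(x,y)$ for all $x,y$. The resulting cost relation has no additive term and does not involve the sizes of the spaces.

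\begin{corollary}\label{cor:GW}
For all compact metric measure spaces $(X,d_X,\mu)$ and $(Y,d_Y,\nu)$,
\[
c_2\,\mathcal D_2(\mu,\nu)\le\inf_{\varrho}\ \sup_{(\phi,\psi)\in\cF(\varrho)}\W_2(\phi_\#\mu,\psi_\#\nu)\le\mathcal D_2(\mu,\nu).
\]
\end{corollary}

Finally, for $\mu\in\sP_2(X)$ let $\mathsf T(\mu)\in[0,\infty]$ be the best constant in Talagrand's inequality $\W_2^2(\nu,\mu)\le\mathsf T(\mu)\,\mathrm{KL}(\nu\,|\,\mu)$, where $\nu$ ranges over $\sP_2(X)$. The analogous inequality for $\W_1$ is characterized by the one-dimensional Lipschitz images of $\mu$ \citep{bobkov}. For $\W_2$, three-dimensional images suffice.

\begin{corollary}\label{cor:T2}
For every $X$ and every $\mu\in\sP_2(X)$,
\[
c_2^2\,\mathsf T(\mu)\le\sup_{\phi\in\cF_3(X)}\mathsf T(\phi_\#\mu)\le\mathsf T(\mu).
\]
\end{corollary}

\section{Extremal examples}\label{sec:examples}

\subsection{A snowflaked chain}\label{sub:chain}

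Let $X_N=\{0,\dots,N\}$ with $d_X(i,j)=|i-j|^{1/p}$. Let $\mu$ be uniform on $\{1,\dots,N\}$ and $\nu$ uniform on $\{0,\dots,N-1\}$. The transport cost is $|i-j|$ and the means differ by one, so the shift is optimal and $\W_p(\mu,\nu)=1$.

The optimal plan relays a mass $1/N$ through $N$ unit steps, although the diameter is only $N^{1/p}$. A Lipschitz image in $\R^k$ meets $O(N^{k/p})$ unit cells. For $k<p$ it must revisit cells, which opens shortcuts for the relay. For $k=p$ there are enough cells, but not enough room to keep the strands apart. This example gives all the lower bounds in Theorem~\ref{thm:main}.

\subsection{Translates of a cube}\label{sub:cube}

Let $X=\R^N$ with the supremum norm and standard basis $e_1,\dots,e_N$. Let $\mu_0$ be uniform on $[0,1]^N$, and let $\mu_i$ be its translate by $e_i/N$. Comparing the means of the $i$-th coordinate shows that $\W_2(\mu_0,\mu_i)=1/N$. Each of these distances is kept exactly by one coordinate function. A Euclidean map has to divide its Lipschitz constant among the $N$ directions, and this gives the lower bound in Theorem~\ref{thm:many}.

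\section{Conclusion}

Up to a universal factor, every quadratic transport distance is attained by a Lipschitz image in $\R^3$, and $\R^2$ does not suffice. For a single transport problem, the dependence on the number of points in guarantees based on Bourgain's theorem can thus be removed entirely.

Our map is built from an optimal plan and its potentials, so it does not by itself give a faster OT algorithm. The GW statement concerns Sturm's distance and not M\'emoli's. We have not optimized $c_p$, and for $p>2$ and $2\le k\le p$ we prove only the lower bounds on $K_{p,k}(n)$.

\appendix
\section{Proofs}

All three constructions use the following notion. Let $0<\alpha<1$ and let $\Omega\subset\R\times[0,\infty)$ be convex. For two points $(t,s),(t',s')$ of $\Omega$ put $\Delta=|t-t'|+|s-s'|$. We call $\Phi:\Omega\to\R^k$ \emph{$(\alpha,L)$-regular} if, for all such points,
\[
\|\Phi(t,s)-\Phi(t',s')\|\le L\min\{\Delta^\alpha,\ \Delta s^{\alpha-1}\},
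\]
where the second bound is omitted when $s=0$.

\begin{lemma}\label{lem:regular}
\begin{enumerate}
\item[(a)] Suppose that the increments of $\Phi$ are at most $L\Delta^\alpha$ on $\Omega$, and at most $L\Delta s_0^{\alpha-1}$ on $\Omega\cap\{s\ge s_0\}$ for every $s_0>0$. Then $\Phi$ is $(\alpha,2L)$-regular.
\item[(b)] If $g:\R\to\R^k$ is $\alpha$-H\"older with constant $L$, then $\bar g(t,s)=\int_0^1g(t+\theta s)\diff\theta$ is $(\alpha,2L)$-regular.
\item[(c)] Let $\sigma\ge0$ be $1$-Lipschitz, let $u$ satisfy \eqref{eq:slope}, and let $0<\varepsilon\le1$. If $\Phi$ is $(1/p,L)$-regular on a set containing all points $(u(z),\varepsilon\sigma(z)^p)$, then $z\mapsto\Phi(u(z),\varepsilon\sigma(z)^p)$ is Lipschitz with constant $CL\varepsilon^{1/p-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s>0$. If $\Delta\le s/2$, take $s_0=s/2$. Otherwise $\Delta^\alpha\le2\Delta s^{\alpha-1}$.

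(b) The bound $L\Delta^\alpha$ is immediate. For $s>0$ we have
\[
\partial_t\bar g=\frac{g(t+s)-g(t)}s,\qquad\partial_s\bar g=\frac{g(t+s)-\bar g(t,s)}s.
\]
Both have norm at most $Ls^{\alpha-1}$, so (a) applies.

(c) Let $\delta=d_X(z,z')>0$. Since $|\sigma(z)^p-\sigma(z')^p|\le p\delta(\sigma(z)+\delta)^{p-1}$, the two arguments of $\Phi$ satisfy $\Delta\le C\delta(\sigma(z)+\delta)^{p-1}$. If $\delta\ge\sigma(z)$, then $\Delta^{1/p}\le C\delta$. If $\delta<\sigma(z)$, then $\Delta\,(\varepsilon\sigma(z)^p)^{1/p-1}\le C\varepsilon^{1/p-1}\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:potential}}

Take an optimal plan $\pi$ and $\Gamma,a,b$ as in \eqref{eq:dual}. Define
\[
\sigma(z)=\inf_{(x,y)\in\Gamma}\max\{d_X(z,x),d_X(z,y)\},\qquad
u(z)=\inf_{w\in B}\big\{b(w)+2^pd_X^p(z,w)\big\}.
\]
The function $\sigma$ is an infimum of nonnegative $1$-Lipschitz functions, so it is $1$-Lipschitz.

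\paragraph{Step 1. The infimum defining $u$ is local.}
Fix $z$ and $r>\sigma(z)$. Choose $(x,y)\in\Gamma$ with both points within distance $r$ of $z$. For $w\in B$ and $D=d_X(z,w)$, relation \eqref{eq:dual} gives
\[
b(w)\ge a(x)-d_X^p(x,w)\ge b(y)-(D+r)^p.
\]
If $D\ge3r$, then $(2D)^p\ge(D+3r)^p\ge(D+r)^p+(2r)^p$. Hence
\[
b(w)+2^pD^p\ge b(y)+(2r)^p\ge b(y)+2^pd_X^p(z,y).
\]
The infimum can therefore be restricted to $d_X(z,w)\le3r$. There $b(w)\ge b(y)-(4r)^p$, so $u(z)$ is finite.

\paragraph{Step 2. Regularity.}
For $D\le3r$ we have $(D+\delta)^p-D^p\le p\delta(3r+\delta)^{p-1}$. Using the same points $w$ as competitors for $u(z')$ and letting $r\downarrow\sigma(z)$, we get
\[
u(z')-u(z)\le p\,2^p\delta\,(3\sigma(z)+\delta)^{p-1}.
\]
Exchanging $z$ and $z'$ and using $\sigma(z')\le\sigma(z)+\delta$ proves \eqref{eq:slope}. In particular $u$ is continuous with growth of order at most $p$, so it is integrable for $\mu$ and $\nu$.

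\paragraph{Step 3. The integral bounds.}
Let $(x,y)\in\Gamma$. By \eqref{eq:dual} we have $u(x)\ge a(x)$, and the choice $w=y$ gives $u(y)\le b(y)$. Thus $u(x)-u(y)\ge d_X^p(x,y)$. Also $\sigma(x),\sigma(y)\le d_X(x,y)$. Integrating against $\pi$ gives \eqref{eq:gain}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

It suffices to take $k=\lfloor p\rfloor+1$. The map \eqref{eq:phi} is $\phi=\bar\gamma(u,\varepsilon\sigma^p)$. By Lemma~\ref{lem:regular}(b) and (c), it is $L_p$-Lipschitz for a constant $L_p$ depending only on $p$. By \eqref{eq:assouad},
\[
\|\phi(z)-\gamma(u(z))\|\le\varepsilon^{1/p}\sigma(z)=\tfrac\kappa4\,\sigma(z).
\]
Consequently, for all $x,y\in X$,
\[
\kappa\,|u(x)-u(y)|^{1/p}\le\|\phi(x)-\phi(y)\|+\tfrac\kappa4\,\sigma(x)+\tfrac\kappa4\,\sigma(y).
\]
Take $L^p(\pi)$ norms for an arbitrary $\pi\in\Pi(\mu,\nu)$. By \eqref{eq:gain}, the left side has norm at least $\kappa W$, and each of the last two terms has norm at most $\kappa W/4$. So \eqref{eq:lift} gives $\W_p(\phi_\#\mu,\phi_\#\nu)\ge\kappa W/2$. The map $\phi/L_p$ proves the claim with $c_p=\kappa/(2L_p)$. \qed

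\subsection{Proof of Proposition~\ref{prop:sard}}

Put $q_l=2^{-lk}H_{p,k}(l)>0$ and $D=k^{p/2}+1$. Then $q_0\le D$, and splitting a cube into $2^k$ subcubes shows that $q_{l+1}\le q_l$. This proves the first bound.

Now let $p=k\ge2$ and $\zeta=1/(16(k+1))$. We claim that
\begin{equation}\label{eq:plateau}
l'\le l\ \text{ and }\ q_{l'}\le(1+\zeta)q_l\qquad\Longrightarrow\qquad l-l'+1\le Cq_l^{-1/k}.
\end{equation}
Write $q=q_l$ and $w=l-l'$. Below, $|S|$ is the Lebesgue measure of a set $S\subset\R$.

\paragraph{Step 1. Most cells carry their share of the range.}
Choose $A\subset[0,2^l)^k$ and $h$ with $|h(A)+[0,1]|\ge(1-\zeta)q2^{lk}$. Divide the cube into cells $Q_x$ of side $2^{l'}$, indexed by $x\in G=\{0,\dots,2^w-1\}^k$, and set
\[
S_x=2^{-l'k}\big(h(A\cap Q_x)+[0,1]\big).
\]
Each $S_x$ has measure at most $(1+\zeta)q$ and diameter at most $D$. Their union has measure at least $(1-\zeta)q\,\#G$. Choose disjoint measurable sets $S_x'\subset S_x$ with the same union, and call $x$ \emph{good} if $|S_x'|\ge q/2$. The proportion $\xi$ of indices that are not good satisfies $(1-\xi)(1+\zeta)+\xi/2\ge1-\zeta$. Hence $\xi\le4\zeta=1/(4(k+1))$.

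For each good $x$ pick $f(x)\in S_x$. Distinct good points satisfy
\begin{equation}\label{eq:f1}
|f(x)-f(y)|\le(\|x-y\|+\sqrt k)^k+1\le C_1\|x-y\|^k.
\end{equation}
If $T\ge D$ and $|f(y)-t|\le T$, then $S_y'\subset[t-2T,t+2T]$. By disjointness,
\begin{equation}\label{eq:f2}
\#\{y\text{ good}:|f(y)-t|\le T\}\le8T/q\qquad(t\in\R,\ T\ge D).
\end{equation}

\paragraph{Step 2. There are long jumps at every scale.}
A \emph{jump} is a pair of consecutive good points on an axis-parallel line of $G$. We denote its length by $\lambda$. The total length of all jumps is at most $k\,\#G$. Put $\eta=(q/(32kC_1))^{1/k}$.

For $R\in\{1,2,4,\dots,2^w\}$, partition each axis-parallel line into dyadic segments of $R$ points. Call a segment \emph{active} if the jumps inside it satisfy $\sum\lambda^k\ge(\eta R)^k$. Let $N_R$ be the number of active segments, counted over all $k$ directions. Call $R$ \emph{admissible} if $T:=qR^k/32\ge D$. We show that
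\begin{equation}\label{eq:active}
RN_R\ge\tfrac12\,\#G\qquad\text{for admissible }R.
\end{equation}
Choose a dyadic block of $R^k$ points of $G$ uniformly, and choose $x,y$ independently and uniformly in it. Let $x=z_0,z_1,\dots,z_k=y$ be obtained by replacing the coordinates of $x$ with those of $y$, one at a time. Each $z_i$ is uniform on $G$, so all are good with probability at least $3/4$. By \eqref{eq:f2}, the probability that $x,y$ are good and $|f(x)-f(y)|\le T$ is at most $1/4$.

Thus, with probability at least $1/2$, all $z_i$ are good and $|f(z_i)-f(z_{i-1})|>T/k$ for some $i$. Apply \eqref{eq:f1} to the jumps between $z_{i-1}$ and $z_i$. Since $T/(kC_1)=(\eta R)^k$, the segment in direction $i$ through $z_i$ is active. A union bound over $i$ gives \eqref{eq:active}.

\paragraph{Step 3. Summation over the scales.}
The jumps in an active segment satisfy $\sum\min\{1,(\lambda/(\eta R))^k\}\ge1$. Therefore
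\[
\sum_RRN_R\le\sum_{\text{jumps}}\ \sum_RR\min\Big\{1,\Big(\frac\lambda{\eta R}\Big)^k\Big\}\le\sum_{\text{jumps}}\frac{4\lambda}\eta\le\frac{4k}\eta\,\#G.
\]
The middle inequality follows by splitting the dyadic sum at $R=\lambda/\eta$, and it uses $k\ge2$. By \eqref{eq:active}, at most $8k/\eta$ scales are admissible. At most $(32D/q)^{1/k}$ scales are not admissible. Hence $w+1\le Cq^{-1/k}$, which is \eqref{eq:plateau}.

\paragraph{Step 4. Conclusion.}
Fix $l$. For $j\ge0$, the indices $i\in\{0,\dots,l\}$ with $(1+\zeta)^jq_l\le q_i<(1+\zeta)^{j+1}q_l$ form an interval of integers. By \eqref{eq:plateau}, applied to its endpoints, this interval has at most $C(1+\zeta)^{-j/k}q_l^{-1/k}$ elements. Summing over $j$ gives $l+1\le Cq_l^{-1/k}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Take the chain of Section~\ref{sub:chain} with $N=n-1$, and any $\phi\in\cF_k(X_N)$. Choose $l$ with $N^{1/p}<2^l\le2N^{1/p}$. After a translation, $A=\phi(X_N)$ lies in $[0,2^l)^k$. For $v\in A$ let $h(v)$ be the minimum of $\sum_j\|v_j-v_{j-1}\|^p$ over finite sequences in $A$ from $\phi(0)$ to $v$. Then $|h(v)-h(v')|\le\|v-v'\|^p$.

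The sequence $h(\phi(i))$ starts at $0$ and has steps of size at most $1$. So $h(A)+[0,1]$ contains $[0,h(\phi(N))]$, and $h(\phi(N))\le H_{p,k}(l)$.

We have $\phi_\#\mu-\phi_\#\nu=(\delta_{\phi(N)}-\delta_{\phi(0)})/N$, and every point of $A\setminus\{\phi(0)\}$ has $\phi_\#\mu$-mass at least $1/N$. Take a minimizing sequence from $\phi(0)$ to $\phi(N)$ without repetitions. Move a mass $1/N$ from each of its points other than the first to the preceding one, and leave all other mass in place. This transports $\phi_\#\mu$ to $\phi_\#\nu$, so
\[
\W_p^p(\phi_\#\mu,\phi_\#\nu)\le H_{p,k}(l)/N.
\]
By Proposition~\ref{prop:sard}, the right side is at most $CN^{k/p-1}$ for $k<p$, and at most $C(\log n)^{-p}$ for $k=p$. Since $\W_p(\mu,\nu)=1$, both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:rates}: the line}

Let $X$ have at most $n$ points, let $W=\W_p(\mu,\nu)>0$, and take $u,\sigma$ from Proposition~\ref{prop:potential}. Put $s=\sigma^p/2$. Mark the numbers $u(z)$ and $u(z)+s(z)$, $z\in X$, on the real line. A \emph{gap} is an interval between consecutive marks, and $\ell$ denotes its length. There are at most $2n$ gaps.

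A gap has class $j\in\mathbb Z$ if $2^{j-1}<\ell\le2^j$. Let $M=\lceil(2n)^{1-1/p}\rceil$. Within each class, colour the gaps cyclically from left to right with $M$ colours. For each colour $i$ define continuous nondecreasing functions $g_i,m_i$ on $\R$ as follows. On a gap of colour $i$ both are affine, $g_i$ increases by $\ell^{1/p}$, and $m_i$ increases by $\ell$. On the other gaps and on the two unbounded intervals, both are constant.

We check that $g_i$ is $1/p$-H\"older with constant $C$. Let $J$ be an interval of length $T$ containing $n_j$ whole gaps of class $j$. At most $1+n_j/M$ of these have colour $i$. The whole gaps thus contribute at most
\[
\sum_{j:\,n_j\ge1}2^{j/p}\Big(1+\frac{n_j}M\Big)\le CT^{1/p}+\frac2M\sum_{\text{gaps in }J}\ell^{1/p}\le CT^{1/p}+\frac{2(2n)^{1-1/p}}M\,T^{1/p}\le CT^{1/p}.
\]
Here we summed a geometric series over $2^j<2T$ and used H\"older's inequality. At most two gaps meet $J$ partially, and an overlap of length $\ell'\le\ell$ contributes at most $\ell'\ell^{1/p-1}\le(\ell')^{1/p}\le T^{1/p}$.

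By Lemma~\ref{lem:regular}, $\phi_i=\bar g_i(u,s)$ is $C$-Lipschitz. Moreover, for all $x,y\in X$,
\begin{equation}\label{eq:cert}
|\phi_i(x)-\phi_i(y)|^p\ge m_i(u(x))-m_i(u(y)+s(y)).
\end{equation}
This is trivial if $u(x)\le u(y)+s(y)$. Otherwise monotonicity gives
\[
\phi_i(x)-\phi_i(y)\ge g_i(u(x))-g_i(u(y)+s(y))=\sum\ell^{1/p}\ge\Big(\sum\ell\Big)^{1/p},
\]
where the sums run over the gaps of colour $i$ between these two marks.

Integrate \eqref{eq:cert}, use \eqref{eq:lift}, and sum over $i$. Since $\sum_im_i(t)-t$ takes the same value at all marks, we obtain
\[
\sum_{i=1}^M\W_p^p\big((\phi_i)_\#\mu,(\phi_i)_\#\nu\big)\ge\int u\diff\mu-\int(u+s)\diff\nu\ge\frac{W^p}2.
\]
Some term is at least $W^p/(2M)$. Hence $K_{p,1}(n)\le CM^{1/p}\le Cn^{(p-1)/p^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:rates}: the plane}

We use the classical Ces\`aro--Koch curves of dimension just below two. Averaging such a curve as in \eqref{eq:phi} would cost a second logarithm, so we interpolate between its polygonal approximations instead.

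\begin{lemma}\label{lem:koch}
Let $1/2<\alpha<1$ and $\eta=2^{2\alpha-1}-1$. There is an $(\alpha,20)$-regular map $\Psi:[0,1]^2\to\R^2$ with
\[
\|\Psi(t,s)-\Psi(t',s')\|\ge\tfrac\eta2\,\big(|t-t'|-s-s'\big)_+^\alpha.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Identify $\R^2$ with $\mathbb C$. Put $r=2^{-\alpha}$ and $v=\frac12+\mathrm i\sqrt{r^2-1/4}$. Let $T$ be the solid triangle with vertices $0,1,v$. It has diameter $1$, and its base angle $\theta$ satisfies $\cos\theta=1/(2r)$, so $\theta<\pi/4$.

The similarities $F_0(z)=v\bar z$ and $F_1(z)=v+(1-v)\bar z$ have ratio $r$. They map $T$ onto its subtriangles $T_0$ and $T_1$, with vertices $0,v,r^2$ and $v,1,1-r^2$ respectively. These are separated by a wedge at $v$ of angle $\pi-4\theta$. Also $T_0\subset\{\operatorname{Re}z\le1/2\}$ and $T_1\subset\{\operatorname{Re}z\ge1/2\}$.

For the closed dyadic interval $I$ with binary digits $i_1,\dots,i_j$, let $F_I=F_{i_1}\circ\dots\circ F_{i_j}$ and $T(I)=F_I(T)$. These triangles are nested like the intervals, and $T(I)$ has diameter $|I|^\alpha$. Let $P_j:[0,1]\to\mathbb C$ run affinely from $F_I(0)$ to $F_I(1)$ on each $I$ of generation $j$. It is continuous and $2^{j(1-\alpha)}$-Lipschitz.

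Set $\Psi(t,2^{-j})=P_{j+1}(t)$ for $j\ge0$, interpolate affinely in $s$ between these levels, and set $\Psi(t,0)=\lim_jP_j(t)$. The limit is uniform, so $\Psi$ is continuous. If $2^{-j}\le s\le2^{-j+1}$ with $j\ge1$, and $I\ni t$ has generation $j$, then convexity gives
\begin{equation}\label{eq:inside}
\Psi(t,s)\in T(I),\qquad|I|\le s.
\end{equation}

\emph{Regularity.} On this strip, $\Psi$ is Lipschitz in each variable with constant $2^{(j+1)(1-\alpha)}\le2s^{\alpha-1}$. Join $(t,s)$ to $(t',s')$ by two vertical segments and a horizontal one at height $\max\{s,s',|t-t'|\}$. Each vertical segment contributes at most $4\Delta^\alpha$, and the horizontal one at most $2\Delta^\alpha$. Lemma~\ref{lem:regular}(a) applies with $L=10$.

\emph{Separation.} By \eqref{eq:inside} and continuity, it suffices to prove
\[
\|z-z'\|\ge\tfrac\eta2\operatorname{dist}(I,I')^\alpha\qquad(z\in T(I),\ z'\in T(I'))
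\]
for disjoint dyadic intervals $I,I'$. By self-similarity we may assume that $I\subset[0,1/2]$ and $I'\subset[1/2,1]$. Let $\lambda,\lambda'$ be their distances to $1/2$.

Suppose $\lambda>0$, and let $J$ be the smallest dyadic interval with right endpoint $1/2$ that contains $I$. Then $I$ lies in the left half of $J$, so $z\in F_J(T_0)$, whereas $v=F_J(1)$. Hence $\|z-v\|\ge|J|^\alpha/2\ge\lambda^\alpha/2$. This bound is trivial for $\lambda=0$. Symmetrically, $\|z'-v\|\ge(\lambda')^\alpha/2$.

Two vectors of lengths $a,b$ at an angle $\omega\in[0,\pi]$ are at distance at least $(a+b)\sin(\omega/2)$. For $z-v$ and $z'-v$ the angle is at least $\pi-4\theta$, and $\sin(\pi/2-2\theta)=\cos2\theta=\eta$. Thus $\|z-z'\|\ge\frac\eta2(\lambda^\alpha+(\lambda')^\alpha)\ge\frac\eta2(\lambda+\lambda')^\alpha$.
\end{proof}

Now let $p=2$, let $X$ have at most $n$ points, and take $u,\sigma$ from Proposition~\ref{prop:potential}. Put
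\[
s=\frac{\sigma^2}6,\qquad\beta=1-\frac1{2\ln(4n)},\qquad\alpha=\frac1{2\beta}.
\]
Then $1/2<\alpha<1$, and the constant in Lemma~\ref{lem:koch} satisfies $\eta\ge(1-\beta)\ln2\ge c/\log n$.

Mark the numbers $u(z)+is(z)$ for $z\in X$ and $i=0,1,2,3$. Let $g$ be continuous and affine on each gap, increasing by $\ell^\beta$ across a gap of length $\ell$. Let it be zero before the first mark and constant after the last. An overlap of length $\ell'$ with a gap contributes at most $(\ell')^\beta$ to an increment of $g$. By H\"older's inequality, $g$ is therefore $\beta$-H\"older with constant $(4n)^{1-\beta}\le2$. By subadditivity,
\begin{equation}\label{eq:marks}
g(t)-g(t')\ge(t-t')^\beta\qquad\text{for marks }t\ge t'.
\end{equation}
We may multiply $d_X$ and $\sigma$ by a small number and $u$ by its square. So we can assume that $0\le g\le1$ and $s(z)\le1$ for all $z$.

Define $\phi=\Psi(\tau,\rho)$, where
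\[
\tau(z)=\bar g\big(u(z)+s(z),s(z)\big),\qquad\rho(z)=s(z)^\beta.
\]
The map $(t,s)\mapsto(\bar g(t+s,s),s^\beta)$ is $(\beta,C)$-regular on $\R\times[0,1]$ with an absolute constant $C$, by Lemma~\ref{lem:regular}(b) and the concavity of $s^\beta$. Its composition with $\Psi$ has increments at most
\[
C\min\{\Delta^{\alpha\beta},\ \Delta s^{\beta-1}s^{\beta(\alpha-1)}\}=C\min\{\Delta^{1/2},\ \Delta s^{-1/2}\}.
\]
By Lemma~\ref{lem:regular}(c), $\phi$ is $C$-Lipschitz.

Monotonicity of $g$ and \eqref{eq:marks} give $\tau-\rho\ge g(u)$ and $\tau+\rho\le g(u+3s)$. If $u(x)>u(y)+3s(y)$, a further use of \eqref{eq:marks} yields
\[
\tau(x)-\tau(y)-\rho(x)-\rho(y)\ge\big(u(x)-u(y)-3s(y)\big)^\beta.
\]
Since $2\alpha\beta=1$, Lemma~\ref{lem:koch} shows that for all $x,y\in X$,
\[
\|\phi(x)-\phi(y)\|^2\ge\tfrac{\eta^2}4\big(u(x)-u(y)-\tfrac12\sigma(y)^2\big).
\]
By \eqref{eq:lift} and \eqref{eq:gain}, $\W_2^2(\phi_\#\mu,\phi_\#\nu)\ge\eta^2\W_2^2(\mu,\nu)/8$. Hence $K_{2,2}(n)\le C\log n$. \qed

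\subsection{Proof of Theorem~\ref{thm:many}}

\paragraph{Step 1. One vector for each pair.}
For each pair $a=(i,j)$ with $i<j$, take $\phi_a\in\cF_3(X)$ from Theorem~\ref{thm:main}(i) applied to $\mu_i,\mu_j$. Define a pseudometric $d_a$ on $\{1,\dots,m\}$ and a vector $f_a\in\R^m$ by
\[
d_a(l,l')=\W_2\big((\phi_a)_\#\mu_l,(\phi_a)_\#\mu_{l'}\big),\qquad f_a=d_a(i,\cdot).
\]
With $\xi=e_j-e_i$, we have
\begin{equation}\label{eq:vectors}
\langle f_a,\xi\rangle\ge c_2\W_2(\mu_i,\mu_j),\qquad|\langle f_b,\xi\rangle|\le d_b(i,j)\quad\text{for every pair }b.
\end{equation}

\paragraph{Step 2. Choice of weights.}
We use the determinant argument of \citet{kiefer}. Let $V$ be the span of the $f_a$ and $r=\dim V\le m$. If $r=0$, all the measures coincide and there is nothing to prove. Otherwise choose a probability vector $\lambda$ maximizing the determinant on $V$ of $M=\sum_b\lambda_bf_bf_b^\top$. Inverses of $M$ are taken on $V$.

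Differentiating $\log\det M$ towards each vertex of the simplex gives $f_a^\top M^{-1}f_a\le r$. The $\lambda$-average of these numbers is $r$, so equality holds whenever $\lambda_a>0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:design}
\langle f_a,\xi\rangle^2\le r\,\xi^\top M\xi\qquad(\xi\in\R^m).
\end{equation}
The sparsification theorem of \citet{bss} states that a rank-$r$ sum $M$ of positive semidefinite rank-one matrices has a nonnegative reweighting $M'$, with at most $4r$ nonzero terms, such that $M\preceq M'\preceq9M$. Dividing by $9$, we get weights $\lambda'_b\ge0$, supported on at most $4r$ points of the support of $\lambda$, with
\[
\tfrac19M\preceq\sum_b\lambda_b'f_bf_b^\top\preceq M.
\]
Taking the trace against $M^{-1}$ in the upper bound gives $r\sum_b\lambda_b'\le r$.

\paragraph{Step 3. The embedding.}
The direct sum $\phi=\bigoplus_{\lambda'_b>0}\sqrt{\lambda_b'}\,\phi_b$ is therefore $1$-Lipschitz and has at most $12m$ coordinates. By \eqref{eq:lift}, \eqref{eq:vectors} and \eqref{eq:design},
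\[
\W_2^2(\phi_\#\mu_i,\phi_\#\mu_j)\ge\sum_b\lambda_b'\,d_b(i,j)^2\ge\frac19\,\xi^\top M\xi\ge\frac{c_2^2}{9m}\,\W_2^2(\mu_i,\mu_j).
\]

\paragraph{Step 4. The converse.}
We apply the usual cotype argument to the example of Section~\ref{sub:cube}, with $N=m-1$. A map $\phi\in\cF_k(X)$ is differentiable almost everywhere. At such points $\|\sum_i\pm\partial_i\phi\|\le1$ for all choices of signs, and averaging the squares gives $\sum_i\|\partial_i\phi\|^2\le1$. The translation couplings and the Cauchy--Schwarz inequality along segments yield
\begin{align*}
\sum_{i=1}^N\W_2^2(\phi_\#\mu_0,\phi_\#\mu_i)
&\le\sum_{i=1}^N\int_{[0,1]^N}\|\phi(x+e_i/N)-\phi(x)\|^2\diff x\\
&\le\frac1{N^2}\int_{[0,1+1/N]^N}\sum_{i=1}^N\|\partial_i\phi\|^2\diff x\le\frac3{N^2}.
\end{align*}
So some $i$ satisfies $\W_2(\phi_\#\mu_0,\phi_\#\mu_i)\le\sqrt{3/N}\,\W_2(\mu_0,\mu_i)$. \qed

\subsection{Proofs of the corollaries}

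\paragraph{Corollary~\ref{cor:KR}.}
Take $\phi$ from Theorem~\ref{thm:main}(i) with $k=\lfloor p\rfloor+1$. For every coupling $\pi$, the $L^p(\pi)$ norm of $\|\phi(x)-\phi(y)\|$ is at least $c_p\W_p(\mu,\nu)$. It is at most the sum of the corresponding norms of the $k$ coordinates, each of which belongs to $\cF_1(X)$. This gives the lower bound. The upper bound follows by taking an optimal plan. \qed

\paragraph{Corollary~\ref{cor:GW}.}
Fix a gluing $\varrho$, and let $Z$ be the compact metric space obtained from $X\sqcup Y$ by identifying points at distance zero. The pairs in $\cF(\varrho)$ correspond exactly to the maps in $\cF_3(Z)$. Apply Theorem~\ref{thm:main}(i) to $\mu$ and $\nu$ on $Z$, and take the infimum over $\varrho$. \qed

\paragraph{Corollary~\ref{cor:T2}.}
Given $\nu$, take $\phi\in\cF_3(X)$ from Theorem~\ref{thm:main}(i). Relative entropy does not increase under pushforward, so
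\[
c_2^2\,\W_2^2(\nu,\mu)\le\W_2^2(\phi_\#\nu,\phi_\#\mu)\le\mathsf T(\phi_\#\mu)\,\mathrm{KL}(\nu\,|\,\mu).
\]
This proves the first inequality.

The second is the standard stability of transport inequalities under Lipschitz maps. If $\nu'$ has a bounded density $f$ with respect to $\phi_\#\mu$, then $\nu=(f\circ\phi)\mu$ belongs to $\sP_2(X)$, is pushed forward to $\nu'$, and has the same relative entropy. Hence $\W_2^2(\nu',\phi_\#\mu)\le\mathsf T(\mu)\,\mathrm{KL}(\nu'\,|\,\phi_\#\mu)$. A general density of finite entropy is handled by truncating, normalizing, and using the lower semicontinuity of $\W_2$. \qed

\end{document}
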